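# Are Tensors Needed to Bound the Number of Pretraining Tasks for In-Context Linear Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2024) proved a dimension-free bound on the number of tasks with which stochastic gradient descent pretrains a linear attention model for in-context linear regression. Their proof develops a calculus of eighth-order tensors. We give a short, self-contained proof that uses one scalar recursion. The stochastic gradient is controlled by counting the degree of a polynomial, and the stepsize schedule by a pigeonhole argument. The proof recovers the whole theorem with explicit constants, and it removes the assumption that the initialization commutes with the data covariance.

## 1 Introduction

A transformer pretrained on random linear regression tasks can solve a new task from the examples in its prompt (Garg et al., 2022). This *in-context learning* (ICL) appears even when the supply of pretraining tasks is limited (Raventós et al., 2023). A standard model of the phenomenon is a single linear attention layer, which amounts to one gradient step with a trainable matrix stepsize (Ahn et al., 2023; Zhang et al., 2024).

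For this model, Wu et al. (2024, Theorem 4.1) bound the excess risk after stochastic gradient descent (SGD) on $T$ tasks. Their bound is the error of population gradient descent (GD) plus a term governed by an effective dimension, which can be far smaller than the $d^2$ parameters. The proof passes through 22 lemmas and two auxiliary theorems, and introduces operator diagonalization and operator polynomials.

**Our contributions.** We give **an elementary proof of this task complexity bound**, valid for every initialization (Theorem 4.1 and Corollary 4.2). It follows a classical martingale argument, for which we supply two short estimates.

The first is **a moment bound by degree counting** (Lemma B.2). It bounds each entry of the stochastic gradient by the current risk, and replaces nine lemmas on Gaussian moments and moment operators.

The second is **a pigeonhole bound for the stepsize schedule** (Lemma B.3). It produces the effective dimension without expanding a sum over epochs.

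Together they give one inequality, which we apply twice. The complete proof is in Appendices A and B. It uses no result from the literature on SGD or ICL.

## 2 Related Work

**Operator methods.** The analysis of Wu et al. (2024) extends earlier work on least squares with geometrically decaying stepsizes (Ge et al., 2019; Wu et al., 2022a,b). Flattening the matrix parameter turns pretraining into least squares in dimension $d^2$. One could therefore check the moment assumptions of Wu et al. (2022b) and quote their risk bound. This moves the difficulty into the quoted result, which needs operator recursions, separate analyses of a noiseless process and a noise-driven process, and an epoch-by-epoch estimate. Our proof has none of these steps.

**Coordinatewise analyses.** Tracking second moments in an eigenbasis is a known device (Varre et al., 2021). Meterez et al. (2025) use it to remove operators from the analysis of constant-stepsize SGD with averaging. They work with Gaussian features and well-specified noise, and they keep the two separate processes. In pretraining, the features are not Gaussian, the residual depends on them, and the stepsize decays.

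**Martingale analyses.** The skeleton of our argument is not new. Writing SGD as population GD plus a martingale, and then bounding the risk uniformly along the trajectory, is classical in online kernel learning (Ying and Pontil, 2008; see also Guo and Shi, 2017). Li et al. (2025) bound the gradient noise in each direction by risk times curvature, which is the form of Lemma B.2. Closest to our Appendix B.3 are Li et al. (2026, Lemma C.7) and Wan and Fang (2026, Appendix A.3). They absorb the noise feedback as we do, on the way to rates under power-law assumptions.

What we add is the pair of estimates that lets this skeleton reach the bound of Wu et al. (2024) for an arbitrary spectrum. The first applies a textbook inequality of Bonami (1970). The second starts from a standard telescoping identity, and we have not seen its pigeonhole step used for this schedule.

## 3 Preliminaries

**Linear regression tasks.** We work in the setting of Wu et al. (2024). Fix a context length $N\ge1$, a covariance $\mathbf H\succ0$ on $\mathbb R^d$, and scalars $\psi^2>0$ and $\sigma^2\ge0$.

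**Assumption 1 (One task).** Draw $\boldsymbol\beta\sim\mathcal N(0,\psi^2\mathbf I)$. Then draw $N+1$ pairs of the form $(\mathbf x,\ \boldsymbol\beta^\top\mathbf x+\epsilon)$, with $\mathbf x\sim\mathcal N(0,\mathbf H)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$. The covariates, the noises and $\boldsymbol\beta$ are mutually independent. The first $N$ pairs form the context $(\mathbf X,\mathbf y)\in\mathbb R^{N\times d}\times\mathbb R^N$. The last pair is denoted by $(\mathbf x,y)$.

**The attention model.** With parameter $\boldsymbol\Gamma\in\mathbb R^{d\times d}$, the model predicts $y$ by $\mathbf x^\top\boldsymbol\Gamma\mathbf u$, where $\mathbf u:=\mathbf X^\top\mathbf y/N$.

**ICL risk.** The risk, the excess risk and the stochastic gradient of half the squared loss are
$$
R(\boldsymbol\Gamma):=\mathbb E(\mathbf x^\top\boldsymbol\Gamma\mathbf u-y)^2,\qquad
\Delta(\boldsymbol\Gamma):=R(\boldsymbol\Gamma)-\min R,\qquad
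\mathbf G(\boldsymbol\Gamma):=(\mathbf x^\top\boldsymbol\Gamma\mathbf u-y)\,\mathbf x\mathbf u^\top .
$$
Define
$$
\tilde{\mathbf H}:=\psi^2\mathbf H\Big(\frac{\operatorname{tr}\mathbf H+\sigma^2/\psi^2}{N}\mathbf I+\frac{N+1}{N}\mathbf H\Big),\qquad
\boldsymbol\Gamma^*:=\psi^2\mathbf H\tilde{\mathbf H}^{-1}.
$$

The model and its gradient are equivariant under orthogonal changes of basis, so we take $\mathbf H=\operatorname{diag}(\lambda_i)$. Then $\tilde{\mathbf H}=\operatorname{diag}(\tilde\lambda_j)$ is diagonal too. We write $\mathbf A[i,j]$ for matrix entries, $\langle\mathbf A,\mathbf B\rangle:=\operatorname{tr}(\mathbf A^\top\mathbf B)$, and
$$
a_{ij}:=\lambda_i\tilde\lambda_j,\qquad\text{so that}\qquad \sum_{i,j}a_{ij}=\operatorname{tr}\mathbf H\operatorname{tr}\tilde{\mathbf H}.
$$

The following facts are known (Wu et al., 2024, Section 3). Appendix A derives them.

**Proposition 3.1 (ICL risk).** *The minimizer of $R$ is $\boldsymbol\Gamma^*$. For all $\boldsymbol\Gamma$, $i$ and $j$,*
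$$
\mathbb E(\mathbf x[i]\mathbf u[j])^2=a_{ij},\qquad
\mathbb E\,\mathbf G(\boldsymbol\Gamma)[i,j]=a_{ij}(\boldsymbol\Gamma-\boldsymbol\Gamma^*)[i,j],\qquad
\Delta(\boldsymbol\Gamma)=\sum_{i,j}a_{ij}(\boldsymbol\Gamma-\boldsymbol\Gamma^*)[i,j]^2 .
$$

## 4 The Task Complexity of Pretraining

**Pretraining rule.** Draw $T\ge2$ independent tasks, and let $\mathbf G_t$ be the stochastic gradient on task $t$. From a fixed $\boldsymbol\Gamma_0$, SGD computes
$$
\boldsymbol\Gamma_t=\boldsymbol\Gamma_{t-1}-\gamma_t\mathbf G_t(\boldsymbol\Gamma_{t-1}),\qquad t=1,\dots,T. \tag{1}
$$

**Stepsize schedule.** Logarithms are in base 2, as in Wu et al. (2022a). The stepsize is halved every $K:=T_{\rm eff}:=T/\log T$ steps:
$$
\gamma_t=\gamma_0\,2^{-\ell_t},\qquad \ell_t\in\mathbb Z,\qquad t/K-1\le\ell_t\le t/K. \tag{2}
$$
This covers both $\ell_t=\lfloor t/K\rfloor$ and $\ell_t=\lceil t/K\rceil-1$, and $K$ need not be an integer.

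Schedule (2) is the one that Wu et al. (2024) analyze in their Appendices D.6 and D.7. Their main text prints the exponent as $\lfloor t/\log T\rfloor$. This is a misprint, since the bound is false under that reading (see Appendix C).

**Theorem 4.1 (Task complexity from any initialization).** *Let $\kappa:=3^8$, and suppose that $0<\gamma_0\le1/(2\kappa\operatorname{tr}\mathbf H\operatorname{tr}\tilde{\mathbf H})$. For every $\boldsymbol\Gamma_0\in\mathbb R^{d\times d}$, the output of (1) with schedule (2) satisfies*
$$
\mathbb E\Delta(\boldsymbol\Gamma_T)\le\sum_{i,j}a_{ij}\prod_{t=1}^T(1-\gamma_ta_{ij})^2\,(\boldsymbol\Gamma_0-\boldsymbol\Gamma^*)[i,j]^2+8\kappa\,R(\boldsymbol\Gamma_0)\,\frac{D_{\rm eff}}{T_{\rm eff}},
$$
*where*
$$
D_{\rm eff}:=\sum_{i,j}\min\{1,\ T_{\rm eff}^2\gamma_0^2\lambda_i^2\tilde\lambda_j^2\}.
$$

The proof is in Appendix B.3. The first term is exactly the excess risk of population GD. The stepsize range contains the one in the original proof, which has $16\kappa$ in place of $2\kappa$.

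For a commuting initialization we obtain the original statement, as shown in Appendix B.4. In it, the square of a matrix $\mathbf A$ stands for $\mathbf A\mathbf A^\top$. This is the ordinary square when $\boldsymbol\Gamma_0$ is symmetric.

**Corollary 4.2 (Theorem 4.1 of Wu et al., 2024).** *If in addition $\boldsymbol\Gamma_0$ commutes with $\mathbf H$, then*
$$
\begin{aligned}
\mathbb E\Delta(\boldsymbol\Gamma_T)\le{}&\Big\langle\mathbf H\tilde{\mathbf H},\ \Big(\prod_{t=1}^T(\mathbf I-\gamma_t\mathbf H\tilde{\mathbf H})(\boldsymbol\Gamma_0-\boldsymbol\Gamma^*)\Big)^2\Big\rangle\\
&+8\kappa\Big(\psi^2\operatorname{tr}\mathbf H+\sigma^2+\big\langle\mathbf H\tilde{\mathbf H},(\boldsymbol\Gamma_0-\boldsymbol\Gamma^*)^2\big\rangle\Big)\frac{D_{\rm eff}}{T_{\rm eff}}.
\end{aligned}
$$
*For $\boldsymbol\Gamma_0=0$, the second line can be replaced by $8\kappa(\psi^2\operatorname{tr}\mathbf H+\sigma^2)D_{\rm eff}/T_{\rm eff}$.*

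An intermediate estimate in Wu et al. (2024, Appendix D.7) measures the initial error in a finer, truncated norm, as do the bounds of Wu et al. (2022b). That refinement is not part of the task complexity theorem, and we do not pursue it.

## 5 Technique Overview

By Proposition 3.1, an SGD step multiplies entry $(i,j)$ of $\boldsymbol\Gamma-\boldsymbol\Gamma^*$ by $1-\gamma_ta$, where $a=a_{ij}$, and adds centered noise. The noise of step $t$, divided by $a$, reaches step $n$ with weight
$$
p_{t,n}(a):=\gamma_ta\prod_{s=t+1}^n(1-\gamma_sa). \tag{3}
$$
Noises from different steps are orthogonal. So we need only their variances and the quantity
$$
W_n(a):=\sum_{t=1}^np_{t,n}(a)^2.
$$

**Key idea 1: count degrees.** A gradient entry is the residual times a feature. Both are polynomials of degree at most four in Gaussian variables, whatever $d$ and $N$ are. Their fourth moments are therefore controlled by their second moments, and the noise variance is at most $\kappa aR(\boldsymbol\Gamma)$. Since the residual is kept whole, this one estimate covers label noise, misspecification and the error of the current iterate.

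**Key idea 2: no weight is large.** The weights (3) sum to at most one, so $W_n(a)$ is at most the largest weight. Except near the end of the run, each weight begins a block of $K$ weights that are all at least half as large. It therefore cannot exceed $2/K$. Near the end, the stepsize is already small enough.

**One inequality, used twice.** Let $\rho$ be the largest expected risk along the run. The first idea gives
$$
\mathbb E\Delta(\boldsymbol\Gamma_n)\le(\text{GD error at step }n)+\kappa\rho\sum_{i,j}W_n(a_{ij}).
$$
Maximizing over $n$ shows that $\rho\le2R(\boldsymbol\Gamma_0)$. Setting $n=T$ then proves the theorem.

## 6 Conclusion

The task complexity bound for linear attention follows from a scalar martingale recursion, a degree count and a pigeonhole argument. Neither high-order tensors nor a commuting initialization is needed. The data distribution enters the proof only through Proposition 3.1 and Lemma B.2.

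## References

- K. Ahn, X. Cheng, H. Daneshmand and S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier* 20(2), 1970.
- S. Garg, D. Tsipras, P. Liang and G. Valiant. What can transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.
- R. Ge, S. M. Kakade, R. Kidambi and P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. arXiv:1904.12838, 2019.
- Z.-C. Guo and L. Shi. Fast and strong convergence of online learning algorithms. arXiv:1710.03600, 2017.
- B. Li, F. Chen, Z. Huang, L. Wang and L. Wu. Functional scaling laws in kernel regression: Loss dynamics and learning rate schedules. arXiv:2509.19189, 2025.
- B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng and L. Wu. Optimal learning rate schedules under functional scaling laws: Power decay and warmup-stable-decay. arXiv:2602.06797, 2026.
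- A. Meterez, D. Morwani, C.-A. Oncescu, J. Wu, C. Pehlevan and S. Kakade. A simplified analysis of SGD for linear regression with weight averaging. arXiv:2506.15535, 2025.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- A. Raventós, M. Paul, F. Chen and S. Ganguli. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. NeurIPS, 2023.
- A. Varre, L. Pillaud-Vivien and N. Flammarion. Last iterate convergence of SGD for least-squares in the interpolation regime. arXiv:2102.03183, 2021.
- H. Wan and C. Fang. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.
- J. Wu, D. Zou, V. Braverman, Q. Gu and S. M. Kakade. Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. ICML, 2022a. arXiv:2110.06198.
- J. Wu, D. Zou, V. Braverman, Q. Gu and S. M. Kakade. The power and limitation of pretraining-finetuning for linear regression under covariate shift. arXiv:2208.01857, 2022b.
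- J. Wu, D. Zou, Z. Chen, V. Braverman, Q. Gu and P. L. Bartlett. How many pretraining tasks are needed for in-context learning of linear regression? ICLR, 2024. arXiv:2310.08391.
- Y. Ying and M. Pontil. Online gradient descent learning algorithms. *Foundations of Computational Mathematics* 8, 2008.
- R. Zhang, S. Frei and P. L. Bartlett. Trained transformers learn linear models in-context. *Journal of Machine Learning Research* 25, 2024.

## Appendix A: The Population Risk

*Proof of Proposition 3.1.* Given $\boldsymbol\beta$, the vector $\mathbf u$ is an average of $N$ independent copies of $y\mathbf x$. By the Gaussian fourth-moment formula,
$$
\mathbb E[y\mathbf x\mid\boldsymbol\beta]=\mathbf H\boldsymbol\beta,\qquad
\mathbb E[y^2\mathbf x\mathbf x^\top\mid\boldsymbol\beta]=(\boldsymbol\beta^\top\mathbf H\boldsymbol\beta+\sigma^2)\mathbf H+2\mathbf H\boldsymbol\beta\boldsymbol\beta^\top\mathbf H .
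$$
Also, $(\mathbf x,y)$ and $\mathbf u$ are independent given $\boldsymbol\beta$. Averaging over $\boldsymbol\beta$ gives
$$
\mathbb E\,\mathbf u\mathbf u^\top=\frac{(\psi^2\operatorname{tr}\mathbf H+\sigma^2)\mathbf H+2\psi^2\mathbf H^2}{N}+\frac{N-1}{N}\psi^2\mathbf H^2=\tilde{\mathbf H},\qquad
\mathbb E\,y\mathbf x\mathbf u^\top=\psi^2\mathbf H^2=\mathbf H\boldsymbol\Gamma^*\tilde{\mathbf H}.
$$
Since $\mathbf x$ is independent of $\mathbf u$, we get $\mathbb E(\mathbf x[i]\mathbf u[j])^2=a_{ij}$ and $\mathbb E\,\mathbf G(\boldsymbol\Gamma)=\mathbf H(\boldsymbol\Gamma-\boldsymbol\Gamma^*)\tilde{\mathbf H}$. In particular $\mathbb E\,\mathbf G(\boldsymbol\Gamma^*)=0$. Expanding the square, for any matrix $\boldsymbol\Lambda$,
$$
R(\boldsymbol\Gamma^*+\boldsymbol\Lambda)-R(\boldsymbol\Gamma^*)=\mathbb E(\mathbf x^\top\boldsymbol\Lambda\mathbf u)^2=\sum_{i,j}a_{ij}\boldsymbol\Lambda[i,j]^2 .\qquad\blacksquare
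$$

## Appendix B: Proof of the Task Complexity Bound

### B.1 A Moment Bound

The first lemma is classical. We include its textbook proof (O'Donnell, 2014, Chapters 9 and 11).

**Lemma B.1 (Bonami's inequality).** *If $P$ is a polynomial of degree at most $k$ in finitely many independent standard Gaussians, then $\mathbb EP^4\le9^k(\mathbb EP^2)^2$.*

*Proof.* First let the variables be independent uniform signs $e_1,\dots,e_m$, so that $P$ may be taken multilinear. We induct on $m$, the claim being trivial for constants. Write $P=A+e_mB$, where $A$ and $B$ do not involve $e_m$ and have degrees at most $k$ and $k-1$. By Cauchy–Schwarz and the induction hypothesis,
$$
\begin{aligned}
\mathbb EP^4&=\mathbb EA^4+6\,\mathbb E[A^2B^2]+\mathbb EB^4\\
&\le9^k(\mathbb EA^2)^2+2\cdot9^k\,\mathbb EA^2\,\mathbb EB^2+9^{k-1}(\mathbb EB^2)^2\le9^k(\mathbb EP^2)^2 .
\end{aligned}
$$
For the Gaussian case, replace each variable by a normalized sum of $m$ fresh signs. This does not raise the degree. As $m\to\infty$, each moment of such a sum tends to the corresponding Gaussian moment, so the inequality passes to the limit. $\blacksquare$

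**Lemma B.2 (The risk controls the gradient).** *For every fixed $\boldsymbol\Gamma$ and all $i,j$,*
$$
\mathbb E\,\mathbf G(\boldsymbol\Gamma)[i,j]^2\le\kappa\,a_{ij}R(\boldsymbol\Gamma).
$$

*Proof.* The covariates, the noises and $\boldsymbol\beta$ are linear in independent standard Gaussians. In these variables, $\mathbf u=\mathbf X^\top(\mathbf X\boldsymbol\beta+\boldsymbol\epsilon)/N$ has degree at most three, where $\boldsymbol\epsilon$ is the context noise. So $r:=\mathbf x^\top\boldsymbol\Gamma\mathbf u-y$ and $z:=\mathbf x[i]\mathbf u[j]$ have degree at most four. By Cauchy–Schwarz and Lemma B.1,
$$
\mathbb E[r^2z^2]\le\sqrt{\mathbb Er^4\,\mathbb Ez^4}\le9^4\,\mathbb Er^2\,\mathbb Ez^2=\kappa R(\boldsymbol\Gamma)\,a_{ij}.\qquad\blacksquare
$$

### B.2 A Bound on the Weights

**Lemma B.3 (Squared weights).** *Under schedule (2), for $0<a\le1/\gamma_0$ and $0\le n\le T$,*
$$
W_n(a)\le\gamma_0a,\qquad W_T(a)\le\frac4K\min\{1,\ K^2\gamma_0^2a^2\}.
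$$

*Proof.* Write $p_t=p_{t,n}(a)$. We have $0\le p_t\le\gamma_ta\le\gamma_0a$, and the weights telescope:
$$
\sum_{t=1}^np_t=1-\prod_{t=1}^n(1-\gamma_ta)\le1 .
$$
Hence any upper bound on all the $p_t$ also bounds $W_n(a)$. This proves the first claim.

Now let $n=T$. Since $\gamma_t\le2\gamma_0\,2^{-t/K}$,
$$
W_T(a)\le a^2\sum_{t=1}^T\gamma_t^2\le4\gamma_0^2a^2\int_0^\infty4^{-s/K}\,ds\le4K\gamma_0^2a^2 .
$$
It remains to show that $p_t\le4/K$ for every $t$.

- Suppose $t\le T-K$. The interval $[t,t+K)$ contains at least $K$ integers $s$, all at most $T$. For each of them $\ell_s-\ell_t<2$, so $\gamma_s\ge\gamma_t/2$. The product in $p_s$ is obtained from that in $p_t$ by dropping factors in $[0,1]$, so $p_s\ge p_t/2$. Summing over $s$ gives $Kp_t/2\le1$.
- Suppose $t>T-K$. Then $\ell_t>\log T-2$, so $p_t\le\gamma_ta\le4/T\le4/K$. $\blacksquare$

### B.3 Proof of Theorem 4.1

Let $\boldsymbol\Lambda_t:=\boldsymbol\Gamma_t-\boldsymbol\Gamma^*$ and $\rho:=\max_{0\le t\le T}\mathbb ER(\boldsymbol\Gamma_t)$. The iterates are polynomials in Gaussian variables, so $\rho<\infty$. The stepsize condition says that $\kappa\gamma_0\sum_{i,j}a_{ij}\le1/2$. In particular, $\gamma_0a_{ij}\le1$ for all $i,j$.

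Fix $(i,j)$, and put $a:=a_{ij}$ and $\xi_t:=\mathbf G_t(\boldsymbol\Gamma_{t-1})[i,j]-a\boldsymbol\Lambda_{t-1}[i,j]$. Then (1) reads
$$
\boldsymbol\Lambda_t[i,j]=(1-\gamma_ta)\boldsymbol\Lambda_{t-1}[i,j]-\gamma_t\xi_t .
$$
Unrolling gives
$$
\boldsymbol\Lambda_n[i,j]=\prod_{t=1}^n(1-\gamma_ta)\,\boldsymbol\Lambda_0[i,j]-\frac1a\sum_{t=1}^np_{t,n}(a)\,\xi_t .
$$
By Proposition 3.1, $\xi_t$ has mean zero given the first $t-1$ tasks. All cross terms therefore vanish in expectation, and
$$
a\,\mathbb E\boldsymbol\Lambda_n[i,j]^2=a\prod_{t=1}^n(1-\gamma_ta)^2\boldsymbol\Lambda_0[i,j]^2+\sum_{t=1}^np_{t,n}(a)^2\,\frac{\mathbb E\xi_t^2}{a}. \tag{4}
$$

A variance is at most a second moment. So Lemma B.2, applied given the first $t-1$ tasks, yields $\mathbb E\xi_t^2\le\kappa a\,\mathbb ER(\boldsymbol\Gamma_{t-1})\le\kappa a\rho$. Summing (4) over $(i,j)$, we obtain for $0\le n\le T$
$$
\mathbb E\Delta(\boldsymbol\Gamma_n)\le b_n+\kappa\rho\sum_{i,j}W_n(a_{ij}),\qquad
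b_n:=\sum_{i,j}a_{ij}\prod_{t=1}^n(1-\gamma_ta_{ij})^2\boldsymbol\Lambda_0[i,j]^2 . \tag{5}
$$

First we use (5) to bound $\rho$. Add $\min R$ to both sides. Since $b_n\le\Delta(\boldsymbol\Gamma_0)$, the first bound of Lemma B.3 gives
$$
\mathbb ER(\boldsymbol\Gamma_n)\le R(\boldsymbol\Gamma_0)+\kappa\rho\,\gamma_0\sum_{i,j}a_{ij}\le R(\boldsymbol\Gamma_0)+\frac\rho2 .
$$
Maximizing over $n$ shows that $\rho\le2R(\boldsymbol\Gamma_0)$.

Now take $n=T$ in (5). The second bound of Lemma B.3 gives
$$
\mathbb E\Delta(\boldsymbol\Gamma_T)\le b_T+2\kappa R(\boldsymbol\Gamma_0)\cdot\frac{4D_{\rm eff}}{K}.\qquad\blacksquare
$$

### B.4 Proof of Corollary 4.2

Here $\boldsymbol\Lambda_0$ commutes with $\mathbf H$. Thus $\boldsymbol\Lambda_0[i,j]\ne0$ forces $\lambda_i=\lambda_j$, and hence $a_{ij}=a_{ii}$. Replacing $a_{ij}$ by $a_{ii}$ in the definition of $b_n$ gives
$$
b_n=\Big\langle\mathbf H\tilde{\mathbf H},\ \Big(\prod_{t=1}^n(\mathbf I-\gamma_t\mathbf H\tilde{\mathbf H})\boldsymbol\Lambda_0\Big)^2\Big\rangle .
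$$
Moreover, $R(\boldsymbol\Gamma_0)=\min R+b_0\le R(0)+b_0$, and $R(0)=\mathbb Ey^2=\psi^2\operatorname{tr}\mathbf H+\sigma^2$. Substituting into Theorem 4.1 proves the first claim. For $\boldsymbol\Gamma_0=0$, use the value of $R(0)$ directly. $\blacksquare$

## Appendix C: The Misprinted Schedule

This appendix is not part of the proof. It shows that the bound fails if the exponent in (2) is replaced by $\lfloor t/\log T\rfloor$.

Take $d=N=1$, $\mathbf H=\psi=\sigma=1$ and $\boldsymbol\Gamma_0=\boldsymbol\Gamma^*$, and write $a=a_{11}$. Fix any $\gamma_0>0$ with $\gamma_0a\le1/24$. The claimed bound is then $O(\log T/T)$.

Identity (4) holds for any stepsizes. The noise in the query label is centered and independent of all other variables, so $\mathbb E\xi_1^2\ge\sigma^2a=a$. For $T>2$, the misprinted schedule has $\gamma_1=\gamma_0$ and $\sum_t\gamma_t\le3\gamma_0\log T$. Keep only the term $t=1$ in (4), and use $1-v\ge4^{-v}$ for $v\in[0,1/2]$. This gives
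$$
\mathbb E\Delta(\boldsymbol\Gamma_T)\ge p_{1,T}(a)^2\ge(\gamma_0a)^2\,T^{-12\gamma_0a}\ge(\gamma_0a)^2\,T^{-1/2}.
$$
For large $T$ this exceeds every constant multiple of $\log T/T$, however small $\gamma_0$ is.
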